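\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ed}{\mathcal E}
\newcommand{\Ss}{\mathcal S}

\begin{document}

\title{The cost of an edge under sign-symmetric wavelet priors --\\ Limits of fractal imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Random tree Besov priors were introduced as infinite-dimensional substitutes for total variation and Mumford--Shah priors. We ask how well they model edges, and whether another tree or coefficient distribution could do better. We consider all priors on the torus of dimension $d\geq2$ whose coefficients, in a basis of continuous compactly supported wavelets, have independent fair signs given their sizes. For small $\delta$, the probability that a draw is within $L^1$-distance $\delta$ of some binary image, of arbitrary shape but with both phases filling a fixed fraction of the domain, is at most $\exp(-c\delta^{1-d})$. The constant $c$ does not depend on the prior. The random tree Besov prior with $s=d/p$ and any wavelet density in $(0,1)$ attains this bound up to the constant. A local form of the bound shows that, almost surely, a draw has no jump point at all. We also prove, in every dimension and for arbitrary continuous functions in place of wavelets, that draws have the intermediate value property wherever they are bounded. This excludes jumps across fractal interfaces as well.

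\section{Introduction}

In many imaging problems the interfaces between regions are the main object of interest. Suppose that an image $f$ is to be recovered from a measurement
\begin{equation}\label{eq:IP}
M=Af+\varepsilon\mathbb W,
\end{equation}
where $A$ is a forward operator and $\mathbb W$ is white noise. A Bayesian treatment then calls for a prior that allows $f$ to jump and that survives refinement of the discretisation. Discrete total variation priors can fail the second requirement by converging to Gaussian smoothness priors \cite{LS}. The wavelet-based Besov priors of \cite{LSS} were designed to avoid this.

Kekkonen, Lassas, Saksman and Siltanen \cite{KLSS} refined these priors by keeping only the wavelets that belong to a random tree. Their goal was edge preservation like that of total variation or Mumford--Shah priors, and their motivating examples include the fractal boundaries of clouds and coastlines. They proved that a draw is smooth outside a random set, computed the Hausdorff dimension of that set, and gave a fast denoising algorithm. The priors have since been used for elliptic equations \cite{SS} and equipped with hyperpriors for the density of the tree \cite{KT}.

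A singularity need not be an edge, however. The outline of a cloud separates two different grey levels, whereas a wavelet series may merely oscillate near its singular set. It is natural to hope that a better law for the tree or the coefficients would produce true edges. We show that this cannot happen for continuous wavelets as long as the prior is \emph{sign-symmetric}, meaning that the signs of the coefficients are independent and fair given their sizes. The sizes may depend on each other in any way. This class contains every model whose coefficients are independent and symmetric given some hyperparameters. Examples are Besov priors, spike-and-slab priors \cite{ASS}, centred hidden Markov trees \cite{CNB}, and the priors of \cite{KLSS,KT}.

For continuous compactly supported wavelets on the torus $D$ of dimension $d\geq2$, our main estimate is
\begin{equation}\label{eq:main}
\Pp\big(\|f-\one_E\|_{L^1(D)}<\delta\ \text{ for some $E$ with } \theta\leq|E|\leq1-\theta\big)\leq\exp(-c\,\delta^{1-d}).
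\end{equation}
It holds for small $\delta$, with constants that depend only on $\theta$ and the wavelets. Nothing is assumed about the shape of $E$, so all binary images together are no more likely than the bound allows. The random tree Besov prior with $s=d/p$ and wavelet density $0<\beta<1$ reaches this bound, up to the value of $c$, with a single fixed set $E$. It is also optimal, in the same sense, near each binary image with a sufficiently regular fractal boundary, whether or not the dimension of the tree matches that of the boundary. Thus the construction of \cite{KLSS} cannot be improved in this respect within the sign-symmetric class. A local version of \eqref{eq:main} shows that no member of the class has even one jump point.

A second argument needs no wavelet structure and works for all $d\geq1$. It shows that a sign-symmetric series of continuous functions cannot skip an interval of values on a connected open set where it is bounded. Posteriors that have a density with respect to the prior inherit both almost sure statements. Our results concern draws in the continuum, and do not contradict the good behaviour of point estimates at a fixed resolution. They do not cover Haar wavelets, which already jump along the dyadic grid.

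The closest earlier results that we know are the following. It\^o and Nisio \cite{IN} showed that the oscillation of a Gaussian process which is continuous in probability is deterministic. Basse-O'Connor and Rosi\'nski \cite{BR} proved that a series of independent symmetric c\`adl\`ag terms on an interval converges uniformly if its sum is c\`adl\`ag. For continuous terms this excludes jumps in one dimension, provided that the draw has one-sided limits everywhere. For the particular tree of \cite{KLSS} the singular set is a fractal percolation, which is purely unrectifiable when $\beta<1$ \cite{BJ}. This obstructs Lipschitz edges, but not fractal edges or edges drawn with other trees. The Besov regularity of random wavelet series is studied in \cite{KLSS,SS,HJV}, and numerical evidence that smooth wavelets may fail to preserve jumps is discussed in \cite{KT}. For a fixed image, our bounds adapt two known ideas: the use of hypercubes of signs, as in \cite{Don}, and the coding of trees with a bounded number of bits per node \cite{CDDD}. The estimate \eqref{eq:main} needs a different argument, because the position of the edge may depend on the signs.

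Section \ref{Sec:Priors} defines the priors and the notion of an edge. Section \ref{Sec:Edges} contains the results for wavelets. In Section \ref{Sec:General} we prove the intermediate value property and give two examples that test the assumptions.

\section{Sign-symmetric priors}\label{Sec:Priors}

\subsection{Wavelets on the torus}

We work on $D=\R^d/\Z^d$ to avoid boundary conditions. Cubes are closed and parallel to the axes. We write $B(x,r)$ for the cube with centre $x$ and side $r$, and $\rho B$ for the cube concentric with $B$ and $\rho$ times as long. A dyadic cube of level $j$ has the form $Q=2^{-j}(k+[0,1]^d)$.

Fix an orthonormal multiresolution basis whose scaling function $\phi$ and wavelets $\Psi^\ell$, $1\leq\ell\leq2^d-1$, are real, continuous and compactly supported. Tensor products of any Daubechies wavelets other than the Haar wavelet will do \cite{Dau}. Let $\psi^\ell_Q$ be the periodisation of $2^{jd/2}\Psi^\ell(2^jx-k)$. Together with the constant $1$ these functions form an orthonormal basis of $L^2(D)$.

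Let $P_j$ be the orthogonal projection onto the span of $1$ and the wavelets of level less than $j$. We recall that $P_jg$ is a linear combination of the functions $\phi(2^jx-k)$, that $P_jg\to g$ almost everywhere for integrable $g$, and that the norms of $P_j$ on $L^\infty$ are bounded by a constant $C_\phi\geq1$. We fix an odd integer $L\geq3$ and put
\[
Q^*=LQ,\qquad Q^{**}=3Q^*.
\]
We take $L$ so large that, for $Q$ of level $j$, the wavelets $\psi_Q^\ell$ are supported in $Q^*$, and the values of $P_jg$ and $P_{j-1}g$ on $Q$ depend only on $g|_{Q^*}$.

\subsection{Random series with independent signs}

\begin{definition}\label{Def:Sym}
Let $\varphi_1,\varphi_2,\dots$ be continuous real functions on $D$, and let $(w_n)_{n\geq0}$ be any real random sequence. Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, independent of $(w_n)$. If the series
\[
f=w_0+\sum_{n\geq1}\epsilon_nw_n\varphi_n
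\]
almost surely converges almost everywhere, we call $f$ a sign-symmetric variable. If the $\varphi_n$ are the wavelets $\psi_Q^\ell$, listed level by level, we call $f$ a sign-symmetric wavelet variable. In that case $f_j$ denotes the sum of $w_0$ and the terms of level less than $j$.
\end{definition}

Both classes are preserved by the maps $f\mapsto(f-a)/(b-a)$ with $a\neq b$.

The random tree Besov prior of \cite{KLSS}, periodised and supplied with a constant term, is the law of
\begin{equation}\label{eq:tree}
f=X_0+\sum_{Q\in T}\sum_\ell h_jX_Q^\ell\psi_Q^\ell,\qquad h_j=2^{-j(s+\frac d2-\frac dp)},
\end{equation}
where $j$ is the level of $Q$. The tree $T$ contains the cube of level $0$, and each child of a cube in $T$ is kept independently with probability $\beta$, the wavelet density. The variables $X_0$ and $X_Q^\ell$ are independent of each other and of $T$, with density proportional to $\exp(-|x|^p/(2\kappa^p))$, where $1\leq p<\infty$ and $\kappa>0$. For a given $x$, the expected number of cubes $Q\in T$ of level $j$ with $x\in Q^*$ is $O(\beta^j)$. Hence for $\beta<1$ the sum is finite at almost every point, and \eqref{eq:tree} is a sign-symmetric wavelet variable for all $s$ and $p$.

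\subsection{Edges}

The following notion does not require the interface to have a tangent.

\begin{definition}\label{Def:Edge}
For a measurable function $g$, a cube $B$ and $0<\theta\leq1/2$, let
\[
\Ed_\theta(g,B)=\inf\Big\{\frac1{|B|}\int_B|g-\one_E|\ :\ E\subset B,\ \ \theta|B|\leq|E|\leq(1-\theta)|B|\Big\}.
\]
We call $x$ an edge point of $g$ if there are numbers $a\neq b$, a number $\theta$, and a set $I\subset\N$ of positive upper density such that
\[
\Ed_\theta\Big(\frac{g-a}{b-a},B(x,2^{-i})\Big)\to0\quad\text{as } i\to\infty,\ i\in I.
\]
\end{definition}

Every approximate jump point, in the sense used for functions of bounded variation \cite{AFP}, is an edge point with $\theta=1/2$ and $I=\N$. For another example, let $g$ equal one continuous function on a set $E$ and another on its complement. Then $x$ is an edge point if the two functions differ at $x$ and both sets have positive lower density there. This covers corners, and every point of the boundary of the von Koch snowflake.

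\section{Edges of random wavelet series}\label{Sec:Edges}

Throughout this section $d\geq2$ and $f$ is a sign-symmetric wavelet variable.

\subsection{Reflection of the fine scales}

The idea is that a continuous partial sum $f_j$ must pass through intermediate values at an edge, and the finer scales have to correct this. If they succeed with one choice of signs, they fail with the opposite choice.

Denote
\[
\Delta(y)=\operatorname{dist}(y,\{0,1\}),\qquad \Delta_0(y)=\operatorname{dist}(y,\{0,\tfrac12,1\}).
\]
The midpoint of two elements of $\{0,1\}$ lies in $\{0,\frac12,1\}$, so
\begin{equation}\label{eq:mid}
\Delta(y)+\Delta(2z-y)\geq2\Delta_0(z),\qquad y,z\in\R.
\end{equation}
Put $\eta=1/(2+2C_\phi)\leq1/4$. We call a dyadic cube $Q$ of level $j$ \emph{flat}, with \emph{label} $k\in\{0,\frac12,1\}$, if $|f_j-k|<\eta$ on $Q^*$. A cube that is not flat is \emph{transitional}.

\begin{lemma}\label{Lem:flat}
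There is $c_0>0$, depending only on the basis, such that every transitional cube $Q$ of level $j$ satisfies
\begin{equation}\label{eq:trans}
\int_{Q^*}\Delta_0(f_j)\geq c_0|Q|.
\end{equation}
Two flat cubes have the same label if they are of the same level and share a face, or if one is a child of the other.
\end{lemma}

\begin{proof}
After rescaling $Q$ to the unit cube, $f_j|_{Q^*}$ belongs to a fixed finite-dimensional space of continuous functions. On this space the functional $g\mapsto\int\Delta_0(g)$ is continuous and tends to infinity with $\|g\|$. Since $Q^*$ is connected, it vanishes only at the constants $0,\frac12,1$. It therefore has a positive minimum on the closed set of functions at uniform distance at least $\eta$ from these constants. This proves \eqref{eq:trans}.

For cubes sharing a face, compare the labels with the value of $f_j$ at a common point. Finally, let $Q$ of level $j$ have label $k$, and let its parent have label $k'$. As $f_{j-1}=P_{j-1}f_j$ and $P_{j-1}$ preserves constants, we have $|f_{j-1}-k|\leq C_\phi\eta$ on $Q$. Hence $|k-k'|<(C_\phi+1)\eta=1/2$, and $k=k'$.
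\end{proof}

For $Q$ of level $j$, let $\Lambda(Q)$ be the set of wavelets of level at least $j$ whose support meets $Q^*$. All of them are supported in $Q^{**}$. By \emph{reflecting at $Q$} we mean changing the signs of all the wavelets in $\Lambda(Q)$. This preserves the law of the signs. It replaces $f$ by $2f_j-f$ on $Q^*$, and it changes neither $f_j$ nor the values of $f$ outside $Q^{**}$.

\begin{lemma}\label{Lem:refl}
Let $\Ss$ be a finite family of dyadic cubes of level at least $J$ and total volume $v>0$, such that the cubes $Q^{**}$ are pairwise disjoint. For $Q\in\Ss$, let $Y_Q\geq0$ be a function of $f|_{Q^*}$. Fix the signs, and suppose that $Y_Q\geq c|Q|$ holds either before or after reflecting at $Q$, where $c>0$. If we reflect at a uniformly chosen subfamily of $\Ss$, then $\sum_QY_Q\leq cv/4$ with probability at most $\exp(-2^{Jd}v/8)$.
\end{lemma}

\begin{proof}
Only the reflection at $Q$ affects $Y_Q$. Thus $\sum_Q Y_Q\geq c\sum_Q|Q|\xi_Q$, with $\xi_Q$ independent and uniform on $\{0,1\}$. Hoeffding's inequality bounds the probability by $\exp(-v^2/(8\sum_Q|Q|^2))$, and $\sum_Q|Q|^2\leq2^{-Jd}v$.
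\end{proof}

\subsection{A bound for edges of arbitrary shape}

The estimate \eqref{eq:main} is the case $n=1$, $B_1=[0,1]^d$ of the next theorem.

\begin{theorem}\label{Thm:cost}
Let $d\geq2$ and $0<\theta\leq1/2$. There are $c,\delta_0>0$, depending only on $\theta$ and the basis, with the following property. If $f$ is a sign-symmetric wavelet variable, $0<\delta\leq\delta_0$, and $B_1,\dots,B_n$ are cubes in $D$ with sides at most $1$ and disjoint interiors, then
\[
\Pp\big(\Ed_\theta(f,B_i)<\delta\ \text{ for all } i\big)\leq\exp(-c\,n\,\delta^{1-d}).
\]
\end{theorem}

\begin{proof}
Condition on $(w_n)$ and on the signs of all wavelets that are not supported in the interior of one of the cubes. The $n$ events are then independent. So it is enough to bound the probability of $G=\{\Ed_\theta(f,B)<\delta\}$ for one cube $B$ of side $r$, using only the signs of wavelets supported in its interior.

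Let $J$ be a level, to be chosen later, for which $R=2^Jr$ is large. Call a dyadic cube $Q$ a \emph{candidate} if its level is at least $J$ and $Q^{**}$ lies in the interior of $B$. Below, $C$ denotes constants that depend only on the basis.

\emph{Step 1: selecting cubes.} List the candidates in order of increasing level. We \emph{examine} $Q$ if $Q^{**}$ is disjoint from $(Q')^{**}$ for every previously selected $Q'$. We \emph{select} $Q$ if it is examined and found to be transitional. Let $v$ be the total volume of the selected cubes.

Reflecting at selected cubes does not change the outcome of this procedure. Indeed, whether an examined cube $Q$ of level $j$ is transitional depends only on the wavelets of level less than $j$ whose support meets $Q^*$. If $Q'$ was selected before $Q$, none of these belongs to $\Lambda(Q')$, because $(Q')^{**}$ is disjoint from $Q^*$. If $Q'=Q$ or $Q'$ comes later, none of them belongs to $\Lambda(Q')$, because their level is too low. The claim follows by induction along the list.

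\emph{Step 2: an edge forces a large selection.} We show that there are $c_1,R_0>0$, depending only on $\theta$ and the basis, such that for $R\geq R_0$ and $\delta\leq\theta/8$,
\begin{equation}\label{eq:v}
v>v_0:=c_1|B|/R\quad\text{on } G.
\end{equation}
Let $\Omega$ be the union of all transitional candidates. If $Q$ is one of them, then $Q^{**}$ meets $(Q')^{**}$ for a selected cube $Q'$ that is at least as large as $Q$. Hence $Q\subset3(Q')^{**}$, and
\[
|\Omega|\leq(9L)^dv.
\]
The candidates of level $J$ form a box $B'$ with $|B\setminus B'|\leq C|B|/R$. Let $F_k$ be the union of those that are flat with label $k$. For $y\in F_k\setminus\Omega$, every dyadic cube of level at least $J$ that contains $y$ is flat, apart from a null set of $y$ on the dyadic grid. By Lemma \ref{Lem:flat} all these cubes have label $k$. Letting the level tend to infinity gives
\begin{equation}\label{eq:label}
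|f-k|\leq1/4\quad\text{almost everywhere on } F_k\setminus\Omega.
\end{equation}
By the same lemma, the boundary of $F_k$ inside $B'$ consists of faces of transitional cubes of level $J$. Its area is therefore at most $2d\,2^J|\Omega|$. The Poincar\'e inequality for the box $B'$, applied to $\one_{F_k}$ (see \cite[Section 3.4]{AFP}), yields
\[
\min\{|F_k|,|B'\setminus F_k|\}\leq CR|\Omega|.
\]
Suppose that $v\leq v_0$, so that $R|\Omega|\leq Cc_1|B|$. The three sets $F_k$ cover $B'\setminus\Omega$. If $c_1$ is small and $R_0$ is large, one of them has measure at least $|B'|/4>CR|\Omega|$, and for this label $|B'\setminus F_k|\leq CR|\Omega|$. Now \eqref{eq:label} gives
\[
|\{y\in B:|f(y)-k|>1/4\}|\leq C(c_1+R^{-1})|B|<\theta|B|/2,
\]
again for small $c_1$ and large $R_0$. On $G$, however, there is a set $E$ as in Definition \ref{Def:Edge} with $\int_B|f-\one_E|<\delta|B|$. Whatever the label, $|\one_E-k|\geq1/2$ on a set of measure at least $\theta|B|$. Hence $|f-k|>1/4$ on a set of measure at least $(\theta-4\delta)|B|\geq\theta|B|/2$. This proves \eqref{eq:v}.

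\emph{Step 3: reflecting.} Choose $J$ as the largest integer with $R\leq c_0c_1/(4\delta)$. Then $R\geq R_0$ if $\delta_0$ is small. For a selected cube $Q$ put $Y_Q=\int_{Q^*}\Delta(f)$. By \eqref{eq:mid} and \eqref{eq:trans}, we have $Y_Q\geq c_0|Q|$ either before or after reflecting at $Q$. On $G$,
\[
\sum_QY_Q\leq\int_B\Delta(f)<\delta|B|\leq c_0v_0/4.
\]
Let $\Ss_N$ be the family selected from the first $N$ candidates, and let $\Ss$ be a possible value of $\Ss_N$ with volume greater than $v_0$. By Step 1, the event $\{\Ss_N=\Ss\}$ is invariant under the reflections at members of $\Ss$. Averaging over these reflections and using Lemma \ref{Lem:refl}, we get
\[
\Pp(G\cap\{\Ss_N=\Ss\})\leq\exp(-2^{Jd}v_0/8)\,\Pp(\Ss_N=\Ss).
\]
Sum over $\Ss$ and let $N\to\infty$. In view of \eqref{eq:v}, the result is $\Pp(G)\leq\exp(-c_1R^{d-1}/8)$. Since $R>c_0c_1/(8\delta)$, the theorem follows.
\end{proof}

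The cost per cube in Theorem \ref{Thm:cost} becomes arbitrarily large as $\delta\to0$. This allows us to exclude exceptional points too.

\begin{theorem}\label{Thm:points}
Let $d\geq2$. Almost surely, a sign-symmetric wavelet variable has no edge points. In particular, its set of approximate jump points is empty.
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1/2]$ and $\varrho\in(0,1)$. We first move an edge near $x$ to a cube that avoids $x$. For an integer $m$, consider the dyadic cubes $Q$ of level $i+m$ such that
\begin{equation}\label{eq:ring}
3Q\subset B(x,2^{-i})\setminus B(x,2^{-i-m}).
\end{equation}
We fix $m=m(\theta,d)$ so large that they cover all but a fraction $\theta/2$ of $B(x,2^{-i})$, and form a box with a smaller box removed from its interior. As $d\geq2$, any two of them are joined by a chain of such cubes with common faces.

Suppose that $\Ed_\theta(f,B(x,2^{-i}))<\delta$, and let $E$ be a set that shows this. Then $E$ fills a fraction at least $\theta/2$ of one of our cubes, and so does its complement. Take a chain from the first cube to the second, and let $Q$ be the last cube in it of which $E$ fills a fraction at least $\theta/2$. The complement fills a fraction at least $\theta/2$ of either $Q$ or the next cube. Therefore
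\begin{equation}\label{eq:moved}
\Ed_{\theta'}(f,3Q)<2^{md}\delta,\qquad\theta'=3^{-d}\theta/2.
\end{equation}

Now suppose that, for some $x$, we have $\Ed_\theta(f,B(x,2^{-i}))<\delta$ for at least $\varrho n$ indices $i\in\{1,\dots,n\}$. Choose $k=\lceil\varrho n/m\rceil$ of them that are congruent modulo $m$. By \eqref{eq:ring}, the corresponding cubes $3Q$ in \eqref{eq:moved} are disjoint. To count the families that can arise, we choose a cube of level $n$ containing $x$, then the set of indices, and then one of at most $3^d2^{md}$ cubes for each index. By Theorem \ref{Thm:cost}, the probability that some such family satisfies \eqref{eq:moved} is at most
\[
2^{(d+1)n}\Big(3^d2^{md}\exp\big(-c(2^{md}\delta)^{1-d}\big)\Big)^k.
\]
This is at most $2^{-n}$ if $\delta=\delta(\theta,\varrho)$ is small. By the Borel--Cantelli lemma, almost surely and for all $x$ simultaneously, the set of $i$ with $\Ed_\theta(f,B(x,2^{-i}))<\delta$ has upper density at most $\varrho$.

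Apply this to $(f-a')/(b'-a')$ for all rational $a'\neq b'$, $\theta$ and $\varrho$. If $x$ were an edge point with values $a$, $b$ and index set $I$, we could take $\theta$ small and $\varrho$ below the upper density of $I$. For $a'$, $b'$ close enough to $a$, $b$, we would then have $\Ed_\theta((f-a')/(b'-a'),B(x,2^{-i}))<\delta(\theta,\varrho)$ for all large $i\in I$. This is a contradiction.
\end{proof}

\subsection{Optimality of random tree Besov priors}

Let $d-1\leq\alpha<d$. We call a set $E\subset D$ \emph{$\alpha$-regular} if two conditions hold. First, the number of cubes of level $j$ that meet $\partial E$ lies between two positive multiples of $2^{j\alpha}$. Second, both $E$ and its complement fill at least a fixed fraction of every small cube centred on $\partial E$. Balls and slabs are $(d-1)$-regular, and the von Koch snowflake is $\alpha$-regular with $\alpha=\log4/\log3$.

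\begin{theorem}\label{Thm:opt}
Let $d\geq2$ and let $E$ be $\alpha$-regular. There is $c>0$, depending only on $E$ and the basis, such that for all sufficiently small $\delta$ every sign-symmetric wavelet variable satisfies
\[
\Pp(\|f-\one_E\|_{L^1}<\delta)\leq\exp\big(-c\,\delta^{-\alpha/(d-\alpha)}\big).
\]
If $f$ is the random tree variable \eqref{eq:tree} with $s=d/p$ and $0<\beta<1$, then there is $C<\infty$ such that, for all sufficiently small $\delta$,
\[
\Pp(\|f-\one_E\|_{L^1}<\delta)\geq\exp\big(-C\,\delta^{-\alpha/(d-\alpha)}\big).
\]
In particular, the exponent $1-d$ in \eqref{eq:main} cannot be improved.
\end{theorem}

\begin{proof}
Let $J$ be large, and let $Q$ be a cube of level $J$ that meets $\partial E$. Then
\[
\int_{Q^*}|f_J-\one_E|\geq c|Q|.
\]
If $Q$ is transitional, this follows from \eqref{eq:trans}. If $Q$ is flat, it follows because $|f_J-\one_E|\geq1/4$ on a fixed fraction of $Q^*$. By the triangle inequality, $Y_Q=\int_{Q^*}|f-\one_E|$ is at least $c|Q|$ either before or after reflecting at $Q$. We can choose at least $c2^{J\alpha}$ such cubes for which the $Q^{**}$ are disjoint. Lemma \ref{Lem:refl} then gives, with a smaller $c$,
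\[
\Pp\big(\|f-\one_E\|_{L^1}\leq c2^{-J(d-\alpha)}\big)\leq\exp(-c2^{J\alpha}),
\]
and the first claim follows.

For the second claim, note that $h_j=2^{-jd/2}$. Let $T_J$ consist of the cubes $Q$ of level less than $J$ for which $Q^*$ meets $\partial E$. This is a tree containing the root, with at most $C2^{j\alpha}$ cubes at level $j$. Hence
\[
\Pp(T=T_J)\geq\min\{\beta,1-\beta\}^{2^d\#T_J}\geq\exp(-C2^{J\alpha}).
\]
The numbers $x_Q^\ell=2^{jd/2}\langle\one_E,\psi_Q^\ell\rangle$ are uniformly bounded, and they vanish when $Q^*$ misses $\partial E$. We require that
\[
\big|X_0-|E|\big|\leq2^{-dJ},\qquad|X_Q^\ell-x_Q^\ell|\leq2^{-d(J-j)}\quad\text{for } Q\in T_J \text{ of level } j.
\]
The density of the coefficients is bounded below on compact sets. So this event, which is independent of $T$, has probability at least
\[
\exp\Big(-C\sum_{j<J}2^{j\alpha}(J-j)\Big)\geq\exp(-C2^{J\alpha}).
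\]
Since $\|h_j\psi_Q^\ell\|_{L^1}\leq C2^{-jd}$, on the intersection of the two events
\[
\|f-P_J\one_E\|_{L^1}\leq C2^{-dJ}(1+\#T_J)\leq C2^{-J(d-\alpha)}.
\]
The function $P_J\one_E-\one_E$ is bounded by $1+C_\phi$, and it vanishes on each cube $Q$ of level $J$ for which $Q^*$ misses $\partial E$. Its $L^1$-norm is thus also at most $C2^{-J(d-\alpha)}$. The second claim follows by taking the smallest $J$ for which the total error is below $\delta$. For the last statement, let $E$ be a slab of volume $1/2$.
\end{proof}

\section{Generalisation to arbitrary continuous functions}\label{Sec:General}

\subsection{The intermediate value property}

One might try to escape Theorem \ref{Thm:points} by using elongated atoms such as curvelets, or by looking for interfaces between regions in which the image is far from constant. The next theorem restricts both possibilities. Recall that the essential range of $g$ on $U$ is the set of $y$ such that $\{x\in U:|g(x)-y|<t\}$ has positive measure for every $t>0$.

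\begin{theorem}\label{Thm:IVT}
Let $d\geq1$ and let $f$ be a sign-symmetric variable, built from any continuous functions. Almost surely, on every connected open set where $f$ is essentially bounded, the essential range of $f$ is an interval.
\end{theorem}

\begin{proof}
Condition on $(w_n)$, and write $f=g_0+\sum_{n\geq1}\epsilon_ng_n$ with deterministic continuous functions $g_n$. By Fubini's theorem the series converges almost surely at almost every $x$. At such points $\sum_n g_n(x)^2<\infty$, see \cite{Kah}.

Suppose that the essential range on a connected open set $U$ omits an interval $(a,b)$ with rational endpoints, and contains points on both sides of it. The points with a neighbourhood where $f\leq a$ almost everywhere form an open set, and so do those with a neighbourhood where $f\geq b$ almost everywhere. These two sets cannot cover $U$. Hence both inequalities hold on sets of positive measure in some small open ball $B\subset U$ with rational centre and radius. There are countably many choices of $a$, $b$, $B$ and an integer bound for $|f|$. After an affine change of $f$, it therefore suffices to show that, for each integer $K\geq1$, the event
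\[
G=\{1\leq|f|\leq K\text{ a.e.\ in } B,\text{ and } f \text{ takes each sign on a subset of $B$ of positive measure}\}
\]
has probability zero. Assume that $\Pp(G)>0$, and put
\[
m=64K^2,\qquad\delta=2^{-3m}4^{-m-1}.
\]

\emph{Step 1: conditioning.} The sets $B_N=\{x\in B:\sup_{n>N}|g_n(x)|\leq1/4\}$ increase to a set of full measure in $B$. Almost surely on $G$, two things hold for all large $N$. First, $\Pp(G\,|\,\epsilon_1,\dots,\epsilon_N)>1-\delta$, by L\'evy's zero-one law. Second, the $N$th partial sum takes each sign on a subset of $B_N$ of positive measure. Fix such an $N$ and such signs, absorb the partial sum into $g_0$, and renumber the other terms. By Fubini's theorem there is now a set $S\subset B$ of full measure on which the series converges almost surely and
\begin{equation}\label{eq:gap}
\Pp(1\leq|f(x)|\leq K)>1-\delta,\qquad x\in S.
\end{equation}
Write $H(x)=\{n\geq1:|g_n(x)|>1/4\}$. By the choice of $N$, there are $x_+,x_-\in S$ with $H(x_\pm)=\emptyset$ and $\pm g_0(x_\pm)>0$.

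\emph{Step 2: the large terms determine the sign.} Let $x\in S$ and $\sigma^2=\sum_{n\geq1}g_n(x)^2$. The variables $f(x)$ and $2g_0(x)-f(x)$ have the same law, so $|f(x)-g_0(x)|\leq K$ with probability greater than $1-2\delta>13/16$. The Paley--Zygmund inequality \cite{Kah} shows that $|f(x)-g_0(x)|\geq\sigma/2$ with probability at least $3/16$. Hence $\sigma\leq2K$. By Fatou's lemma this bound extends from the dense set $S$ to all of $B$. In particular, $\#H(x)\leq m$ for every $x\in B$.

We also need the following estimate. If $|a_n|\leq1/4$ and $\sum_n a_n^2\leq4K^2$, then
\begin{equation}\label{eq:ball}
\Pp\Big(\Big|\sum_n\epsilon_na_n\Big|\leq1/2\Big)\geq4^{-m-1}.
\end{equation}
To see this, split the series into at most $m+1$ consecutive blocks, each of variance at most $1/8$. This is possible if we close a block as soon as its variance reaches $1/16$. By Chebyshev's inequality, all block sums lie in $[-\frac12,\frac12]$ with probability at least $2^{-m-1}$. The block sums are independent and symmetric. Given such absolute values, at least one choice of their signs keeps the total in $[-\frac12,\frac12]$, which proves \eqref{eq:ball}.

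For a finite set $H$ and a sequence of signs $\epsilon$, let
\[
u_H(x,\epsilon)=g_0(x)+\sum_{n\in H}\epsilon_ng_n(x).
\]
Let $x\in S$, $H\supset H(x)$ and $\#H\leq3m$. Then $|u_H(x,\epsilon)|\geq1/2$ for every $\epsilon$. Otherwise we could prescribe the signs in $H$ and apply \eqref{eq:ball} to the others, obtaining $\Pp(|f(x)|<1)\geq\delta$ against \eqref{eq:gap}. Passing from $H(x)$ to $H$ one index at a time changes the sum by at most $1/4$ at each step, so its sign never changes. With $\Phi_x(\epsilon)=\operatorname{sign}u_{H(x)}(x,\epsilon)$, we have shown that
\begin{equation}\label{eq:Phi}
\Phi_x(\epsilon)\,u_H(x,\epsilon)\geq1/2\qquad\text{for all $\epsilon$, if } x\in S,\ H\supset H(x),\ \#H\leq3m.
\end{equation}

\emph{Step 3: the function $\Phi_x$ does not depend on $x$.} The argument follows the idea of Sierpi\'nski's theorem on countable closed partitions of a continuum. Let $Z$ be the set of points of $B$ that have no neighbourhood $V$ in which $\Phi_x$ is the same for all $x\in V\cap S$. The set $Z$ is closed in $B$. It is not empty, because $B$ is connected and $\Phi_{x_\pm}\equiv\pm1$.

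Choose $z\in Z$ for which $\#H(z)$ is largest, and put $H_*=H(z)$. By continuity there is an open ball $V\subset B$ centred at $z$ such that, for all $y\in V$ and all $\epsilon$,
\begin{equation}\label{eq:V}
H(y)\supset H_*,\qquad|u_{H_*}(y,\epsilon)-u_{H_*}(z,\epsilon)|<1/2.
\end{equation}
By maximality, $H(y)=H_*$ for $y\in Z\cap V$.

Let $x\in S\cap V$, and let $y$ be the first point of $Z$ on the segment from $x$ to $z$. There are points $x_i\in S$ with $x_i\to y$ and $\Phi_{x_i}=\Phi_x$. If $y=x$ we take $x_i=x$. Otherwise we use the density of $S$ and the fact that $\Phi$ is locally constant near the segment before $y$.

Put $H=H(x)\cup H_*$, and apply \eqref{eq:Phi} at $x_i$ with the set $H\cup H(x_i)$. Since $\Phi_{x_i}=\Phi_x$ depends only on the signs in $H$, we may average over the other signs. This gives $\Phi_x(\epsilon)u_H(x_i,\epsilon)\geq1/2$, and in the limit
\[
\Phi_x(\epsilon)\,u_H(y,\epsilon)\geq1/2\qquad\text{for all }\epsilon.
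\]
Changing one sign with index in $H\setminus H_*$ changes $u_H(y,\epsilon)$ by at most $1/2$, because $H(y)=H_*$. It therefore does not change $\Phi_x(\epsilon)$. Averaging over these signs as well, we get $\Phi_x(\epsilon)u_{H_*}(y,\epsilon)\geq1/2$. By \eqref{eq:V}, it follows that $\Phi_x(\epsilon)=\operatorname{sign}u_{H_*}(z,\epsilon)$. The right-hand side is the same for all $x\in S\cap V$, which contradicts $z\in Z$.
\end{proof}

For $d=1$, the theorem shows that there is no point at which a draw has two different finite one-sided limits. For $d=2$, it shows that no part of a bounded draw consists of a cloud that is uniformly brighter than the sky around it, whatever the outline of the cloud.

\begin{corollary}
Let the prior in \eqref{eq:IP} be the law of a sign-symmetric variable, and suppose that the posterior has a density with respect to it. Then the conclusion of Theorem \ref{Thm:IVT} holds for almost every posterior draw. For a sign-symmetric wavelet variable with $d\geq2$, almost every posterior draw also has no edge points.
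\end{corollary}

\begin{proof}
Every null set of the prior is a null set of the posterior.
\end{proof}

The assumption on the posterior holds, by the Cameron--Martin formula, whenever $Af$ almost surely belongs to the Hilbert space that indexes the noise. In particular it holds for finitely many measurements.

\subsection{Two examples}

\textbf{Example 1.} Boundedness in Theorem \ref{Thm:IVT} cannot be replaced by integrability of all powers. On the circle, let $g_0(x)=2\sin2\pi x$ and $U_0=\{|g_0|<1\}$. Suppose that $U_{n-1}$ is a finite union of open arcs with disjoint closures. Let $g_n$ equal $4^n$ on $\overline{U_{n-1}}$, decrease linearly to zero across short adjacent arcs, and vanish elsewhere. Let $U_n=\{0<g_n<4^n\}$ be the union of these arcs. We choose them with disjoint closures and with $|U_n|\leq4^{-n^2}$.

The series $f=\sum_{n\geq0}\epsilon_ng_n$ converges in every $L^q$ with $q<\infty$, and almost every $x$ lies in only finitely many supports. Suppose that $n\geq1$ is the last index with $g_n(x)\neq0$. Then $x\notin U_n$, so $g_n(x)=4^n$ and
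\[
|f(x)|\geq4^n-\sum_{1\leq i<n}4^i-2\geq2.
\]
If there is no such index, then $x\notin U_0$ and $|f(x)|\geq1$. Since $\sum_{n\geq1}|U_n|<1/3$, we have $f=\epsilon_0g_0$ on a subset of positive measure of each of the arcs $\{g_0\geq1\}$ and $\{g_0\leq-1\}$. Thus every draw takes both signs and omits the interval $(-1,1)$.

\medskip
\textbf{Example 2.} In Definition \ref{Def:Sym} the sizes are independent of all the signs. If they may depend on the signs at coarser levels, then any basis of Section \ref{Sec:Priors} can draw binary images exactly, even though the signs are still independent and fair.

Put $\widetilde\psi_Q=\psi_Q^1/\|\psi_Q^1\|_\infty$ and $u_0=1/2$. Suppose that $u_n$ is continuous, takes values in $(0,1)$, and depends on finitely many signs. At a level $j_n$, take the cubes whose indices lie in $(2^t\Z)^d$, where $2^t>L$ is fixed. The corresponding cubes $Q^*$ are disjoint. Define
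\[
u_{n+1}=u_n+\sum_Q\epsilon_Qa_Q\widetilde\psi_Q,\qquad a_Q=\tfrac12\min_{Q^*}\min\{u_n,1-u_n\}.
\]
Then $u_{n+1}$ again takes values in $(0,1)$. The quantity $\|u_{n+1}-u_n\|_{L^2}^2$ is a Riemann sum, so we can choose $j_n>j_{n-1}$ such that
\[
\|u_{n+1}-u_n\|_{L^2}^2\geq c\int_D\min\{u_n,1-u_n\}^2
\]
for each of the finitely many possible functions $u_n$. Here $c>0$ depends only on the basis.

The increments are orthogonal and $0<u_n<1$, so $u_n$ converges in $L^2$ to some $f$ with $0\leq f\leq1$. The last inequality forces $\min\{f,1-f\}=0$ almost everywhere. Moreover $\int_Df=1/2$, as the wavelets have mean zero. Hence, for every choice of signs, $f=\one_E$ for a set $E$ with $|E|=1/2$.

\end{document}
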